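\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{An elementary proof of the null limit of an adaptive-to-model test for partially parametric single-index models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} The adaptive-to-model test of Zhu, Guo and Zhu is built on a residual marked empirical process whose indicator weights contain an estimated direction. The standard general treatment of such processes goes through Vapnik--Chervonenkis theory and chaining. This paper derives the limiting null distribution directly, in three steps. First, pairing points across a median produces a bounded number of heavy sets, one of which is left unsplit by any given half-space. Second, this fact bounds the best constant in a maximal inequality by a fraction of itself plus a constant. Third, a single quantile grid yields both tightness and the replacement of the estimated direction by its limit. The errors need only two moments, and the covariates need no density.

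\section{Introduction}

Let a response $Y$ depend on covariates $Z=(X,W)\in\R^{p_1+p_2}$ through the partially parametric single-index model
\begin{equation}\label{model}
Y=G(\beta^\top X,W,\theta)+\epsilon,\qquad E(\epsilon\mid Z)=0,
\end{equation}
with $G$ known and $\beta\in\R^{p_1}$, $\theta\in\R^d$ unknown. The null hypothesis $H_0$ is that (\ref{model}) holds.

Stute (1997) checked regression models by cumulating residuals over the covariates, and Stute and Zhu (2002) cumulated them along a fitted index. Guo, Wang and Zhu (2016) let the data choose the number of indices. Zhu, Guo and Zhu (2015), abbreviated ZGZ, combined these ideas for model (\ref{model}). Their main result, Theorem~3.1, gives the null limit of the resulting process. Tan, Zhu and Zhu (2016) obtained a parallel result without $W$.

The difficulty is that the estimated direction depends on the errors and sits inside an indicator. Some uniformity over half-spaces is therefore needed. A union bound over the subsets that half-spaces cut from the sample loses a factor $\sqrt{\log n}$. The loss matters, because thin slabs may have probabilities that decrease arbitrarily slowly.

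ZGZ quote Theorem~1.1 of Stute (1997) for the process with known parameters, and defer the rest to a supplement. The shortest complete route known to us is to apply the Donsker theorem for Vapnik--Chervonenkis (VC) classes (Dudley, 1978; Pollard, 1982) and then substitute the estimate as in van der Vaart and Wellner (2007). The work is then done by the quoted theorem. Its proof bounds the growth function, converts that bound into polynomial covering numbers, chains over all scales, and controls the resulting random metric. Nishiyama (2026) proposes a martingale alternative to chaining, with a criterion that still involves covering numbers.

In the present paper, those four stages are replaced by two short lemmas: an induction that uses only medians, and a linear inequality for one unknown constant. No VC dimension, covering number, chaining sum or exponential inequality appears. No result of ZGZ and no empirical process limit theorem is invoked.

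The pairing in the first lemma is the device behind the multidimensional search of Megiddo (1984). The geometric fact itself is known; it also follows from the partition theorem of Yao and Yao (1985), and Braverman et al.\ (2019) prove a stronger container theorem through VC theory. The second lemma is in the spirit of the bisection arguments of Billingsley (1968) and M\'oricz (1976), and the quantile grid is that of the Glivenko--Cantelli theorem. Our contribution is to combine these ideas into a proof of the limit theorem.

The arXiv version of ZGZ does not contain the appendix with their Conditions A1--A4, and we have seen neither it nor the supplement. We therefore state the hypotheses in full. They are weak forms of those used in the main text of ZGZ and those printed by Tan, Zhu and Zhu (2016); Section~A.1 gives the correspondence.

Section~2 recalls the estimated direction. Section~3 states the theorem and the two lemmas, and Section~4 discusses the scope of the argument. Conditions and proofs are collected in the Appendix.

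\section{Direction and structural dimension estimation}

The partial discretisation-expectation method of Feng et al.\ (2013) supplies a symmetric $p_1\times p_1$ matrix $M_n$. It estimates a positive semi-definite matrix $M$ whose range, under $H_0$, is spanned by a unit vector $B=\kappa\beta$. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_{p_1}$ be the eigenvalues of $M_n$, and put $\hat\lambda_{p_1+1}=0$. ZGZ estimate the structural dimension by
\begin{equation}\label{qhat}
\hat q=\arg\min_{1\le j\le p_1}\frac{\hat\lambda_{j+1}^2+c_n}{\hat\lambda_j^2+c_n},\qquad c_n=\frac{\log n}{n},
\end{equation}
and collect the leading $\hat q$ unit eigenvectors in $B_n(\hat q)$. Write $B_n$ for the first of these. An eigenvector is determined only up to sign, and we orient it so that $B_n^\top B\ge0$.

\begin{lemma}\label{dir}
Under $H_0$ and Condition C1 in the Appendix, $P(\hat q=1)\to1$ and $B_n\to B$ in probability.
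\end{lemma}

\section{The residual marked process and its properties}

\subsection{Construction of the process}

Let $(y_i,z_i)$, with $z_i=(x_i,w_i)$, be independent copies of $(Y,Z)$, and let $\epsilon_i$ be the errors. Write $\gamma=(\beta,\theta)$ and $G_\gamma(z)=G(\beta^\top x,w,\theta)$, and let $\gamma_n$ be the least squares estimate. The process of ZGZ is
\[
V_n(u,\omega)=n^{-1/2}\sum_{i=1}^n\{y_i-G_{\gamma_n}(z_i)\}\,I\{(B_n(\hat q)^\top x_i,w_i)\le(u,\omega)\}.
\]
By Lemma~\ref{dir}, the event $\hat q\ne1$ has no effect on the null limit, so we may replace $B_n(\hat q)$ by $B_n$. The index is then $t=(u,\omega)\in\R^k$ with $k=p_2+1$. Put
\[
f_{b,t}(z)=I\{(b^\top x,w)\le t\},\qquad V_n^0(t)=n^{-1/2}\sum_{i=1}^n\epsilon_if_{B,t}(z_i).
\]

\subsection{Limiting null distribution}

Let $m(z)$ be the gradient of $G_\gamma(z)$ at the true parameter, and let $l=l(Y,Z)$ be the influence function of $\gamma_n$. Define
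\[
\psi(t)=E\{\epsilon^2f_{B,t}(Z)\},\qquad \Gamma(t)=E\{m(Z)f_{B,t}(Z)\},\qquad U_n=n^{-1/2}\sum_{i=1}^n l(y_i,z_i).
\]
Under $H_0$, $\mathrm{Var}(Y\mid B^\top X,W)=E(\epsilon^2\mid B^\top X,W)$, so $\psi$ is the function of the same name in ZGZ. Our $\Gamma$ is their vector-valued function $G$.

\begin{theorem}\label{main}
Under $H_0$ and Conditions C1--C4 in the Appendix,
\begin{equation}\label{exp}
\sup_{t\in\R^k}\big|V_n(t)-V_n^0(t)+\Gamma(t)^\top U_n\big|=o_p(1),
\end{equation}
and
\[
V_n\longrightarrow V_\infty-\Gamma^\top V\quad\text{in distribution in }\ell^\infty(\R^k).
\]
Here $(V_\infty,V)$ is centred and jointly Gaussian, with
\begin{gather*}
\mathrm{Cov}\{V_\infty(s),V_\infty(t)\}=\psi(s\wedge t),\qquad \mathrm{Cov}(V)=L(\beta,\theta)=E(ll^\top),\\
\mathrm{Cov}\{V_\infty(t),V\}=E\{\epsilon\,l\,f_{B,t}(Z)\}.
\end{gather*}
If $\psi$ is continuous, then $V_\infty$ has continuous paths.
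\end{theorem}

\begin{remark}
This is Theorem~3.1 of ZGZ, in the uniform norm and with the joint law of $V_\infty$ and $V$ made explicit. The errors may be heteroscedastic and $W$ may have discrete components. Beyond Lemma~\ref{dir}, nothing about $B_n$ is used.
\end{remark}

\subsection{A maximal inequality for half-spaces}

Let $\mathcal F$ be a family of functions on a set $\Omega$, and let $0<\alpha\le1$. Call $\mathcal F$ {\it $(N,\alpha)$-prunable} if every finitely supported measure $\mu$ on $\Omega$ admits a list of at most $N$ sets, each of mass at least $\alpha\mu(\Omega)$, such that every $f\in\mathcal F$ is constant on some set in the list. The list may depend on $\mu$, but not on $f$. Call $\mathcal F$ {\it prunable} if this holds for some $N$ and $\alpha$.

\begin{lemma}\label{geo}
For every $D\ge0$, the family $\mathcal H_D$ of indicators $I\{\phi\le0\}$, with $\phi$ affine on $\R^D$, is prunable.
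\end{lemma}

Let $\xi_1,\xi_2,\dots$ be independent symmetric signs. We write $\|\cdot\|_r$ for the $L_r$ norm over these signs and $\|\cdot\|$ for the Euclidean norm.

\begin{lemma}\label{max}
Let $\mathcal F$ be a prunable family of functions from $\Omega$ to $[-1,1]$. For every sufficiently large even integer $r$ there is a constant $K$ such that
\begin{equation}\label{maxineq}
\Big\|\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n\xi_ia_if(z_i)\Big|\,\Big\|_r\le K\|a\|
\end{equation}
for all $n$, all $a\in\R^n$ and all $z_1,\dots,z_n\in\Omega$.
\end{lemma}

\section{Discussions}

The proof uses one geometric property of half-spaces, at one fixed scale. The price is paid in the constants: those of Lemma~\ref{geo} are doubly exponential in the dimension. This is harmless for Theorem~\ref{main}, where the dimension is fixed, but entropy methods remain preferable when it grows with $n$. We have treated only the null limit, and have not revisited the power results or the Monte Carlo approximation of ZGZ.

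\appendix
\section{Appendix}

\subsection{Regularity conditions}

\begin{itemize}
\item[C1.] $M=\lambda BB^\top$ with $\lambda>0$, and $M_n-M=O_p(n^{-1/2})$.
\item[C2.] $\sqrt n(\gamma_n-\gamma)=U_n+o_p(1)$, where $El=0$ and $E\|l\|^2<\infty$.
\item[C3.] For almost every $z$, the map $\gamma'\mapsto G_{\gamma'}(z)$ is differentiable at $\gamma$ with gradient $m(z)$. On a fixed neighbourhood of $\gamma$ it is Lipschitz with constant $K_0(z)$, where $EK_0(Z)<\infty$.
\item[C4.] $E\epsilon^2<\infty$, and $B^\top X$ has no atoms.
\end{itemize}

Condition C1 expresses the root-$n$ consistency of the preliminary estimate, which ZGZ take from Feng et al.\ (2013). Conditions C2 and C3 are Conditions A1 and A2 of Tan, Zhu and Zhu (2016) with $W$ added, except that we require neither a nonsingular $L$ nor a continuous gradient. Condition C4 is implicit in Section~3.2 of ZGZ. They assume $EY^2<\infty$ and take $V_\infty$ to be continuous. Since their errors are nondegenerate and independent of $Z$, this rules out atoms of $B^\top X$.

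Besides the law of large numbers, the multivariate central limit theorem, the continuous mapping theorem and Weyl's eigenvalue inequality, we use only the following general criterion for weak convergence (van der Vaart, 1998, Theorem~18.14 and Lemma~18.15).

\begin{quote}
Let $X_n$ be random bounded functions on a set $T$ whose finite-dimensional distributions converge. Suppose that for every $\eta>0$ there is a finite partition of $T$ such that
$\limsup_nP^*\{\max_Q\sup_{s,t\in Q}|X_n(s)-X_n(t)|>\eta\}\le\eta$,
where $Q$ ranges over the cells. Then $X_n$ converges in distribution in $\ell^\infty(T)$ to a tight limit. A centred Gaussian limit can be taken to have uniformly continuous paths for its standard deviation semimetric.
\end{quote}

The suprema over the data below are suprema of jointly Borel functions over Borel subsets of Euclidean spaces. They are therefore universally measurable, and Fubini's theorem applies to them.

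\subsection{Proofs}

\begin{proof}[Proof of Lemma~\ref{dir}]
By Weyl's inequality, $\hat\lambda_1=\lambda+o_p(1)$ and $\hat\lambda_j^2=O_p(1/n)=o_p(c_n)$ for $j\ge2$. Thus the first ratio in (\ref{qhat}) tends to $0$ in probability and all the others tend to $1$, so $P(\hat q=1)\to1$. Next,
\[
\hat\lambda_1B_n=M_nB_n=\lambda(B^\top B_n)B+o_p(1).
\]
Taking norms gives $B^\top B_n\to1$, and hence $B_n\to B$, in probability.
\end{proof}

The next proof uses two closure properties.
\begin{itemize}
\item[(a)] If $\mathcal F$ is $(N,\alpha)$-prunable, so is $\{f\circ\tau:f\in\mathcal F\}$ for any map $\tau$ into $\Omega$. Indeed, take the preimages of the list for the image measure.
\item[(b)] If $\mathcal F$ and $\mathcal F'$ are $(N,\alpha)$- and $(N',\alpha')$-prunable on $\Omega$, then the pairs $(f,f')$ form an $(NN',\alpha\alpha')$-prunable family. Indeed, within each set $A$ of the first list, take the list for $\mathcal F'$ and the restriction of $\mu$ to $A$. In particular, the products $ff'$ and the differences $f-f'$ form prunable families.
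\end{itemize}

\begin{proof}[Proof of Lemma~\ref{geo}]
The case $D=0$ is trivial. Suppose that $\mathcal H_{D-1}$ is $(N,\alpha)$-prunable. We show that $\mathcal H_D$ is $(2N^2,\alpha^2/16)$-prunable.

Write points as $(v,s)\in\R^{D-1}\times\R$. After scaling and translating, $\mu$ is a probability measure under which $s$ has median $0$. If the hyperplane $\{s=0\}$ has mass at least $1/4$, apply the induction hypothesis inside it. Otherwise both $\Omega_+=\{s>0\}$ and $\Omega_-=\{s<0\}$ have mass at least $1/4$.

The line through a pair $(\zeta_+,\zeta_-)\in\Omega_+\times\Omega_-$ has the form $s\mapsto(\tau_0+s\tau_1,s)$, where $\tau_0,\tau_1\in\R^{D-1}$ are functions of the pair. Along this line, an affine function $\phi$ equals
\begin{equation}\label{line}
\phi_0(\tau_0)+s\,\phi_1(\tau_1),
\end{equation}
where $\phi_0(v)=\phi(v,0)$ and $\phi_1(v)=\phi(v,1)-\phi(0,0)$ are affine on $\R^{D-1}$. By (a) and (b), there are at most $N^2$ sets $C\subset\Omega_+\times\Omega_-$, each of $\mu\otimes\mu$-mass at least $\alpha^2/16$, with this property: for every $\phi$, both
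\[
I\{\phi_0(\tau_0)\le0\}\quad\text{and}\quad I\{\phi_1(\tau_1)\le0\}
\]
are constant on some $C$.

If the two constants agree, then (\ref{line}) with $s>0$ shows that $I\{\phi(\zeta_+)\le0\}$ equals the first constant throughout $C$. If they differ, then (\ref{line}) with $s<0$ shows the same for $I\{\phi(\zeta_-)\le0\}$. Thus $I\{\phi\le0\}$ is constant on one of the two projections of $C$. Each projection has $\mu$-mass at least $(\mu\otimes\mu)(C)$, so these projections form the required list.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{max}]
Let $\mathcal F$ be $(N,\alpha)$-prunable, and take $r$ so large that $\rho=N^{1/r}\sqrt{1-\alpha}<1$. Fix $n$, and let $K_n$ be the least constant for which (\ref{maxineq}) holds with this $n$. By the Cauchy--Schwarz inequality, $K_n\le\sqrt n<\infty$.

Given $a$ and the points $z_i$, let $(A_j)$ be the list for $\mu=\sum_ia_i^2\delta_{z_i}$. If $f$ is constant on $A_j$, then $|\sum_i\xi_ia_if(z_i)|$ is at most
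\[
R_j=\Big|\sum_{i:\,z_i\in A_j}\xi_ia_i\Big|+\sup_{g\in\mathcal F}\Big|\sum_{i:\,z_i\notin A_j}\xi_ia_ig(z_i)\Big|.
\]
The first term has $L_r$ norm at most $\sqrt r\,\|a\|$. This is Khintchine's inequality, seen by expanding the $r$th power and comparing with Gaussian moments. The second term has $L_r$ norm at most $K_n\sqrt{1-\alpha}\,\|a\|$, by the definition of $K_n$ applied to the coefficients $a_iI\{z_i\notin A_j\}$. Since $\|\max_jR_j\|_r\le N^{1/r}\max_j\|R_j\|_r$, we obtain
\[
K_n\le N^{1/r}\sqrt r+\rho K_n .
\]
Hence $K_n\le N^{1/r}\sqrt r/(1-\rho)$ for every $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
{\it Step 1: the grid.} Define the finite measure
\[
\nu(A)=E\big[(1+\epsilon^2+\|m(Z)\|)\,I\{Z\in A\}\big],
\]
and let $\nu_0$ be its total mass. Fix an integer $J\ge2$. For each of the $k$ coordinates of $(B^\top x,w)$, cut the real line at the quantiles of orders $1/J,\dots,(J-1)/J$ of that coordinate under $\nu/\nu_0$. The pieces are the cut points themselves and the remaining open intervals. Each open piece has $\nu$-mass at most $\nu_0/J$. For the coordinate $B^\top x$, the closure of every piece obeys the same bound, by C4.

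The products of pieces partition $\R^k$ into at most $(2J)^k$ cells $Q=Q_0\times\dots\times Q_{p_2}$. For $\delta>0$, put
\[
S_Q=\{z:\mathrm{dist}(B^\top x,Q_0)\le\delta\|x\|\}\ \cup\bigcup_{j\ge1:\ Q_j\text{ open}}\{z:w_j\in Q_j\}.
\]
As $\delta\downarrow0$, the first set decreases to $\{B^\top x\in\overline{Q_0}\}$. We can therefore fix $\delta=\delta_J>0$ such that
\begin{equation}\label{small}
\nu(S_Q)\le e_J:=(k+1)\nu_0/J\quad\text{for every }Q.
\end{equation}
Moreover,
\begin{equation}\label{supp}
f_{b,s}=f_{B,t}\ \text{ outside }S_Q\quad\text{whenever }s,t\in Q\text{ and }\|b-B\|\le\delta_J.
\end{equation}
Indeed, outside $S_Q$ the numbers $b^\top x$ and $B^\top x$ lie strictly on the same side of $Q_0$. For $j\ge1$, either $Q_j$ is a single point or $w_j$ lies outside the interval $Q_j$.

\medskip
{\it Step 2: the oscillation bound.} Let $\mathcal D_J$ consist of the differences $f_{b,s}-f_{B,t}$ with $\|b-B\|\le\delta_J$ and $s,t$ in a common cell. Put
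\[
\Delta_{n,J}=\sup_{h\in\mathcal D_J}\Big|n^{-1/2}\sum_{i=1}^n\epsilon_ih(z_i)\Big|.
\]
We claim that
\begin{equation}\label{osc}
\lim_{J\to\infty}\limsup_{n\to\infty}E\Delta_{n,J}=0.
\end{equation}

Each $f_{b,s}$ is a product of $k$ members of $\mathcal H_{p_1+p_2}$. By Lemma~\ref{geo} and (b), the family of all differences $f_{b,s}-f_{B,t}$ is prunable. Take $r>2k$ and $K$ from Lemma~\ref{max} for this family; neither depends on $J$.

The summands $\epsilon_ih(z_i)$ are centred, so we may symmetrise. Subtracting an independent copy of each summand, applying Jensen's inequality and inserting independent signs gives
\[
E\Delta_{n,J}\le2E\sup_{h\in\mathcal D_J}\Big|n^{-1/2}\sum_{i=1}^n\xi_i\epsilon_ih(z_i)\Big|.
\]
Condition on the data. In view of (\ref{supp}), apply Lemma~\ref{max} in each cell $Q$ with $a_i=n^{-1/2}\epsilon_iI\{z_i\in S_Q\}$. Bounding the maximum over cells by the $\ell_r$ norm yields
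\[
E\Delta_{n,J}\le2K(2J)^{k/r}\,E\Big(\max_Q\frac1n\sum_{i=1}^n\epsilon_i^2I\{z_i\in S_Q\}\Big)^{1/2}.
\]
The finitely many averages converge in $L_1$ to limits that are at most $e_J$, by (\ref{small}). By Jensen's inequality, $\limsup_nE\Delta_{n,J}\le2K(2J)^{k/r}e_J^{1/2}$. This tends to $0$ because $k/r<1/2$, which proves (\ref{osc}).

\medskip
{\it Step 3: the expansion.} For small $\eta>0$, let
\[
H_\eta(z)=\sup_{0<\|v\|\le\eta}\frac{|G_{\gamma+v}(z)-G_\gamma(z)-m(z)^\top v|}{\|v\|}\le2K_0(z).
\]
By C3 and dominated convergence, $EH_\eta(Z)\to0$ as $\eta\to0$. When $\|\gamma_n-\gamma\|\le\eta$, linearising $G_{\gamma_n}$ changes $V_n$ by at most $\sqrt n\|\gamma_n-\gamma\|\,n^{-1}\sum_iH_\eta(z_i)$. Since $\sqrt n\|\gamma_n-\gamma\|=O_p(1)$ by C2, we have, uniformly in $t$,
\begin{equation}\label{taylor}
V_n(t)=n^{-1/2}\sum_{i=1}^n\epsilon_if_{B_n,t}(z_i)-\Gamma_n(t)^\top\sqrt n(\gamma_n-\gamma)+o_p(1),
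\end{equation}
where $\Gamma_n(t)=n^{-1}\sum_im(z_i)f_{B_n,t}(z_i)$.

For fixed $J$, the event $\|B_n-B\|\le\delta_J$ has probability tending to one, by Lemma~\ref{dir}. On this event, the first term in (\ref{taylor}) is within $\Delta_{n,J}$ of $V_n^0(t)$ for all $t$. Also, fixing a point $t_Q$ in each cell, (\ref{supp}) gives for $t\in Q$
\begin{align*}
\|\Gamma_n(t)-\Gamma(t)\|\le{}&\frac1n\sum_{i=1}^n\|m(z_i)\|I\{z_i\in S_Q\}\\
&+\Big\|\frac1n\sum_{i=1}^nm(z_i)f_{B,t_Q}(z_i)-\Gamma(t_Q)\Big\|+\nu(S_Q).
\end{align*}
By the law of large numbers, the maximum of the right side over $Q$ is at most $2e_J+o_p(1)$. Let $n\to\infty$ and then $J\to\infty$. Since $\Gamma$ is bounded, (\ref{osc}), (\ref{taylor}) and C2 give (\ref{exp}).

\medskip
{\it Step 4: the limit.} Regard $(V_n^0,U_n)$ as one process, indexed by $\R^k$ together with $p_1+d$ extra points, each forming its own cell. By the central limit theorem, its finite-dimensional distributions converge to the Gaussian laws in the statement. Taking $b=B$ shows that its oscillation over every cell is at most $\Delta_{n,J}$. Hence (\ref{osc}), Markov's inequality and the criterion of Section~A.1 give $(V_n^0,U_n)\to(V_\infty,V)$ in distribution.

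As $\Gamma$ is bounded, the continuous mapping theorem and (\ref{exp}) give $V_n\to V_\infty-\Gamma^\top V$. Finally, the variance of $V_\infty(s)-V_\infty(t)$ is $\psi(s)+\psi(t)-2\psi(s\wedge t)$. The last part of the criterion therefore gives continuous paths when $\psi$ is continuous.
\end{proof}

\section*{References}
\begin{description}
\item Billingsley, P. (1968). {\it Convergence of Probability Measures}. Wiley, New York.
\item Braverman, M., Kol, G., Moran, S. and Saxena, R. R. (2019). Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547.
\item Dudley, R. M. (1978). Central limit theorems for empirical measures. {\it The Annals of Probability}, {\bf 6}, 899--929.
\item Feng, Z., Wen, X., Yu, Z. and Zhu, L. X. (2013). On partial sufficient dimension reduction with applications to partially linear multi-index models. {\it Journal of the American Statistical Association}, {\bf 108}, 237--246.
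\item Guo, X., Wang, T. and Zhu, L. X. (2016). Model checking for parametric single-index models: a dimension reduction model-adaptive approach. {\it Journal of the Royal Statistical Society: Series B}, {\bf 78}, 1013--1035.
\item Megiddo, N. (1984). Linear programming in linear time when the dimension is fixed. {\it Journal of the ACM}, {\bf 31}, 114--127.
\item M\'oricz, F. (1976). Moment inequalities and the strong laws of large numbers. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, {\bf 35}, 299--314.
\item Nishiyama, Y. (2026). From $L$-domination maximal inequalities to infinite-dimensional martingales, towards high-dimensional statistics. arXiv:2603.29739.
\item Pollard, D. (1982). A central limit theorem for empirical processes. {\it Journal of the Australian Mathematical Society, Series A}, {\bf 33}, 235--248.
\item Stute, W. (1997). Nonparametric model checks for regression. {\it The Annals of Statistics}, {\bf 25}, 613--641.
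\item Stute, W. and Zhu, L. X. (2002). Model checks for generalized linear models. {\it Scandinavian Journal of Statistics}, {\bf 29}, 535--545.
\item Tan, F., Zhu, X. and Zhu, L. X. (2016). A projection-based adaptive-to-model test for regressions. arXiv:1604.01874.
\item van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.
\item van der Vaart, A. W. and Wellner, J. A. (2007). Empirical processes indexed by estimated functions. {\it IMS Lecture Notes--Monograph Series}, {\bf 55}, 234--252.
\item Yao, A. C. and Yao, F. F. (1985). A general approach to $d$-dimensional geometric queries. {\it Proceedings of the 17th ACM Symposium on Theory of Computing}, 163--168.
\item Zhu, X., Guo, X. and Zhu, L. X. (2015). An adaptive-to-model test for partially parametric single-index models. arXiv:1510.07144. Published in {\it Statistics and Computing} (2017).
\end{description}

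\end{document}
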